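# The Sign of a Change Sets the Sample Complexity of Differential Analysis for Networks that Obey Conservation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network that obeys a conservation law, a balance equation ties the node potentials to the injected flows. Differential analysis estimates the change between two such networks on $p$ nodes from samples of their potentials. We ask whether it matters that the edges change in the same direction, as in an outage, or in opposite directions, as in a rewiring. For arbitrary well-conditioned networks, we show that estimating a semidefinite change on $k$ unknown nodes, to a small constant error per affected node, takes $\Theta(\sqrt{p(k+\log p)})$ samples for every $2\le k\le p$. The estimator aligns a few columns of the two covariance matrices in nuclear norm. We then show that the sign condition cannot be dropped. Deciding which of two given adjacent edges have changed takes $\Theta(p^{1/2})$ samples if their weights move in the same direction, and $\Theta(p^{2/3})$ samples if they may move in opposite directions.

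## 1 Introduction

Let $X\in\mathbb R^p$ collect the *flows injected* at the nodes of a graph, and let $Y\in\mathbb R^p$ collect the *node potentials*. Conservation of flow gives the *balance equation* $BY=X$, where the positive definite matrix $B$ is a generalized Laplacian. Learning $B$ from samples of $Y$ is studied in [1, 2]. In *differential analysis* the target is instead the difference $\Delta=B_2-B_1$ between two networks, neither of which need be sparse.

Rayas, Anguluri, Cheng and Dasarathy [3] estimate $\Delta$ by inserting square roots of sample covariances into the D-trace loss of [4]. Cheng, Rayas, Anguluri and Dasarathy [5] give a guarantee for this estimator under an irrepresentability condition. It requires $n=\Omega(pd^2\log p)$ samples, where $d$ is the degree of $\Delta$, and they ask whether the factor $p$ can be removed. The logarithmic guarantee of [1] requires the network itself to be sparse. The method of [6] requires a known reference network and measured injections.

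The guarantees in [1, 5] treat added and removed edges alike. However, removing or weakening edges subtracts a Laplacian, so an outage makes $\Delta$ semidefinite. We ask whether this makes an outage easier to learn than a rewiring. It does, and we determine the sample complexity of semidefinite changes jointly in $p$ and in the number of affected nodes. It is sublinear whenever $o(p)$ nodes are affected, without irrepresentability or sparsity of the networks. It is also at least $\sqrt p$, so the factor $p$ in [5] cannot simply be deleted (Remark 1).

The closest statistical ideas come from estimating signal strength in regression. Dicker [7] showed that order $\sqrt p$ samples suffice for isotropic designs. Kong and Valiant [8] treat an unknown covariance by polynomial approximation, using the fact that moments of order $j$ cost $p^{1-1/j}$ samples. Their exponent tends to one as the accuracy improves. We use the same fact about moments. What is new is that no approximation of the matrix square root is needed: moments of order two determine a semidefinite change exactly, while two opposite changes require order three.

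## 2 Preliminaries and Background

We observe $n$ independent copies of each of $Y_i=B_i^{-1}X_i$, $i\in\{1,2\}$, with the two samples independent. The injections are $\mathcal N(0,\Sigma_X)$, where $\Sigma_X=M_X^2$ is known and common to both networks. As in [1], each $B_i$ is any symmetric positive definite matrix.

Replacing $Y_i$ by $M_XY_i$ and $B_i$ by $M_X^{-1}B_iM_X^{-1}$ makes $\Sigma_X=I$. A change on a node set $K$ then has its range in the known subspace $M_X^{-1}\mathbb R^K$, which is all that our estimator uses. We therefore take $\Sigma_X=I$ and write
$$\Psi_i=B_i^{-1},\qquad \Sigma_i=\operatorname{Cov}(Y_i)=\Psi_i^2 .$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|A|=(A^\top A)^{1/2}$.

**Definition 1** (Local moments). Let the columns of $P\in\mathbb R^{p\times r}$ be an orthonormal basis of a subspace $\mathcal P$. The *local moments of order $j$* on $\mathcal P$ are the matrices $P^\top\Sigma_{i_1}\cdots\Sigma_{i_j}P$ with $i_1,\dots,i_j\in\{1,2\}$. We write
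$$S_i=P^\top\Sigma_iP,\qquad \Gamma=[\Sigma_1P\ \ \Sigma_2P]^\top[\Sigma_1P\ \ \Sigma_2P].$$

Split each sample into three batches of size $\lfloor n/3\rfloor$, with sample covariances $\widehat\Sigma_i^{(1)},\widehat\Sigma_i^{(2)},\widehat\Sigma_i^{(3)}$. We estimate a local moment of order $j\le3$ by $P^\top\widehat\Sigma^{(1)}_{i_1}\cdots\widehat\Sigma^{(j)}_{i_j}P$.

**The estimator.** Project the estimate of $S_i$ onto the symmetric matrices with spectrum in $[\kappa^{-2},\kappa^2]$, with $\kappa$ as in Assumption 1 below. Project the estimate of $\Gamma$ onto the positive semidefinite cone. Both projections are in Frobenius norm, and we call the results $\widehat S_i$ and $\widehat\Gamma$. Split $\widehat\Gamma^{1/2}=[\widehat G_1\ \widehat G_2]$ into two blocks of $r$ columns and put $\widehat H_i=\widehat G_i\widehat S_i^{-1/2}$. Solve the convex problem
$$\widehat O\in\operatorname*{argmin}_{\|O\|\le1}\|\widehat H_1-\widehat H_2O\|_*, \tag{1}$$
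and set
$$\widehat\Delta_{\mathcal P}=P\,\widehat S_2^{-1/2}\,\big|(\widehat H_1-\widehat H_2\widehat O)\widehat S_1^{-1/2}\widehat S_2^{1/2}\big|\,\widehat S_2^{-1/2}P^\top. \tag{2}$$
Write $\widehat\Delta_K$ when $\mathcal P=\mathbb R^K$. We select the affected nodes by pairwise comparisons, in the manner of Goldenshluger and Lepski [9]:
$$\widehat K\in\operatorname*{argmin}_{|K|=k}\ \max_{|K'|=k}\|\widehat\Delta_K-\widehat\Delta_{K\cup K'}\|_F,\qquad \widehat\Delta=\widehat\Delta_{\widehat K}. \tag{3}$$

## 3 Tail Bounds

We impose one condition on the individual networks.

**Assumption 1.** The eigenvalues of $B_1$ and $B_2$ lie in $[1/\kappa,\kappa]$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

**Lemma 1** (Control of noise). Let $t\ge1$ and $n\ge9(r+t)$. With probability at least $1-Ce^{-t}$, every local moment of order $j\le3$ on a fixed $r$-dimensional subspace is estimated with Frobenius error at most
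$$C\,(1+p/n)^{(j-1)/2}\sqrt{(r^2+t)/n}.$$

The proof is in Appendix A.1. For bounded $r$, order two becomes accessible at $n\asymp p^{1/2}$ and order three at $n\asymp p^{2/3}$.

## 4 Statement of Main Results

Let $\mathcal M(k,\kappa)$ be the set of pairs satisfying Assumption 1 for which $\Delta\succeq0$ and $\Delta$ has at most $k$ nonzero rows. This covers any addition or strengthening of edges among $k$ nodes. Outages are covered by exchanging the labels of the two networks.

**Theorem 1.** Let $(B_1,B_2)\in\mathcal M(k,\kappa)$ and $n\ge C\sqrt{p(k+\log p)}$. With probability at least $1-1/p$, the estimator (3) satisfies
$$\frac1k\|\widehat\Delta-\Delta\|_F^2\le C'\left[\frac{(k+\log p)(n+p)}{n^2}\right]^{1/4},$$
where $C'$ depends only on $\kappa$. In particular, any fixed accuracy is reached with $n=\mathcal O(\sqrt{p(k+\log p)})$.

**Corollary 1.** Fix $k$, and suppose also that the nonzero entries of $\Delta$ have magnitude at least a fixed $\delta>0$. Then thresholding $\widehat\Delta$ at $\delta/2$ recovers the signed support of $\Delta$ from $\mathcal O(\sqrt{p\log p})$ samples, with probability at least $1-1/p$.

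*Proof.* The Frobenius norm bounds every entry. ∎

No estimator improves on the sample size in Theorem 1.

**Theorem 2.** For every $\kappa>1$ there are $c>0$ and $p_0$ with the following property. If $p\ge p_0$, $2\le k\le p$ and $n\le c\sqrt{p(k+\log p)}$, then every estimator $\widetilde\Delta$ satisfies
$$\sup_{\mathcal M(k,\kappa)}\mathbb P\left(\tfrac1k\|\widetilde\Delta-\Delta\|_F^2\ge c\right)\ge\tfrac12 .$$

To isolate the effect of the sign, suppose that only two given adjacent edges can change. With $u=(e_1-e_2)/\sqrt2$ and $v=(e_1-e_3)/\sqrt2$, let
$$\Delta=a\,uu^\top+b\,vv^\top,$$
where each of $a$ and $b$ is either zero or of magnitude at least $\delta$. The task is to decide which of them are nonzero, with probability at least $3/4$ for every such pair satisfying Assumption 1.

**Theorem 3.** There are absolute constants $\kappa_0$ and $\delta_0>0$ such that, for fixed $\kappa\ge\kappa_0$ and $0<\delta\le\delta_0$, the least sufficient sample size as $p\to\infty$ is

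(a) $\Theta(p^{1/2})$ if $a,b\ge0$;

(b) $\Theta(p^{2/3})$ if the signs are unrestricted.

The lower bound in (b) holds even if it is known that $a>0\ge b$.

## 5 Proof Outline of Main Results

We first show that local moments of order at most two determine a semidefinite change, and that they do so stably. We then state the lemmas behind the lower bounds and the two-edge problem. All remaining proofs are in the Appendix.

### 5.1 Nuclear-norm alignment

Suppose that the range of $\Delta$ lies in $\mathcal P$. Define
$$D=P^\top\Delta P,\qquad H_i=\Sigma_iPS_i^{-1/2},\qquad Q_i=\Psi_iPS_i^{-1/2},\qquad O_*=Q_2^\top Q_1 .$$
The matrix $O_*$ involves the square roots $\Psi_i$, whereas $H_i$ involves only $\Sigma_iP$. The next lemma recovers $O_*$ from $H_1$ and $H_2$.

**Lemma 2** (Alignment).

(i) We have $O_*\in SO(r)$ and
$$R:=H_1-H_2O_*=(\Psi_1-\Psi_2)Q_1=Q_2S_2^{1/2}DS_1^{1/2}. \tag{4}$$

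(ii) If $\Delta\succeq0$, then $D=S_2^{-1/2}|RS_1^{-1/2}S_2^{1/2}|S_2^{-1/2}$, and for every $\|O\|\le1$,
$$\|H_1-H_2O\|_*\ge\|R\|_*+\frac1{2\kappa}\|O-O_*\|_F^2. \tag{5}$$

*Proof.* Each $Q_i$ has orthonormal columns. The identity $\Psi_1-\Psi_2=\Psi_2PDP^\top\Psi_1$ shows that $Q_1$ and $Q_2$ have the same range, and that this range contains the range of $\Psi_1-\Psi_2$. Hence $O_*$ is orthogonal and $Q_1=Q_2O_*$. Both matrices $P^\top Q_i=(P^\top\Psi_iP)S_i^{-1/2}$ have positive determinant, so $\det O_*=1$. Since $H_i=\Psi_iQ_i$, the same identity gives (4).

Now let $\Delta\succeq0$. The formula for $D$ follows from (4). Also $\Psi_1\succeq\Psi_2$, so $\|R\|_*=\operatorname{tr}(Q_1^\top R)$. With $V=O_*^\top O$,
$$\|H_1-H_2O\|_*\ge\operatorname{tr}\big(Q_1^\top(H_1-H_2O)\big)=\|R\|_*+\operatorname{tr}\big(Q_1^\top\Psi_2Q_1(I-V)\big).$$
Since $V^\top V\preceq I$, we have $2I-V-V^\top\succeq(I-V)^\top(I-V)$. Together with $Q_1^\top\Psi_2Q_1\succeq I/\kappa$, this gives (5). ∎

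**Lemma 3** (Central Lemma). Let $\Delta\succeq0$ have its range in $\mathcal P$. If $\|\widehat S_i-S_i\|_F$ and $\|\widehat\Gamma-\Gamma\|_F$ are at most $\eta\sqrt r$ with $\eta\le1$, then
$$\|\widehat\Delta_{\mathcal P}-\Delta\|_F^2\le Cr\sqrt\eta .$$

*Proof.* Lemma 2(ii) depends on $[\Sigma_1P\ \Sigma_2P]$ only through its Gram matrix. We may therefore replace this matrix by $\Gamma^{1/2}$ in the definitions of $H_i$ and $R$. The Powers–Størmer inequality [10] gives
$$\|\widehat\Gamma^{1/2}-\Gamma^{1/2}\|_F^2\le\|\widehat\Gamma-\Gamma\|_*\le\sqrt2\,r\eta .$$
The maps $S\mapsto S^{\pm1/2}$ are $C$-Lipschitz in Frobenius norm on symmetric matrices with spectrum in $[\kappa^{-2},\kappa^2]$, and $\|\Gamma\|\le C$. Hence $\|\widehat H_i-H_i\|_F\le C\sqrt{r\eta}$ and $\|\widehat H_i-H_i\|_*\le Cr\sqrt\eta$.

The objective in (1) is thus uniformly within $Cr\sqrt\eta$ of its population version. By (5), $\|\widehat O-O_*\|_F^2\le Cr\sqrt\eta$, and so
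$$\|\widehat H_1-\widehat H_2\widehat O-R\|_F^2\le Cr\sqrt\eta .$$
Finally, compare (2) with the formula for $D$, using $\|R\|\le C$ and the Araki–Yamagami inequality $\||A|-|A'|\|_F\le\sqrt2\|A-A'\|_F$ [11]. ∎

### 5.2 Supporting Results and Lemmas

The next lemma attaches $\mathcal P$ to the rest of the network along random directions that are hard to detect.

**Lemma 4** (Hidden coupling). Let $p\ge6$ and $r\le p/2$. Let $T\succeq I$ and $A_1,A_2\succ0$ be $r\times r$ matrices with eigenvalues in $[1/L,L]$. There is a random pair $(B_1,B_2)$ with the following properties.

(i) $\Delta=P(A_2-A_1)P^\top$ and $S_i^{-1}=A_iT^{-1}A_i$.

(ii) Assumption 1 holds with a constant $\kappa(L)$ that tends to $1$ as $L\to1$.

(iii) Let $\mathbb P$ be the law of the data, averaged over the pair. Let $\mathbb P_0$ be the law under which $P^\top Y_i\sim\mathcal N(0,S_i)$ and the components in $\mathcal P^\perp$ are independent standard Gaussians. Then
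$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le C(L)\,(n^2r+nr^2)/p .$$

For changes of opposite sign, order two is insufficient. Order three is enough for the two-edge problem.

**Lemma 5** (Order two does not suffice). Let $u,v\in\mathbb R^4$ be unit vectors with $u\cdot v=1/2$, spanning $\mathcal P$. There are two positive definite pairs with $\Sigma_iP=\Sigma_i'P$ for $i=1,2$, whose changes are $\Delta=a\,uu^\top$ and $\Delta'=a'uu^\top-b'vv^\top$ with $a,a',b'>0$.

**Lemma 6** (Order three suffices). Let two positive definite pairs have changes $\Delta$ and $\Delta'$ with ranges in a plane $\mathcal P$, and let $\operatorname{rank}\Delta\le1$. If their local moments on $\mathcal P$ agree up to order three, then $\Delta$ and $\Delta'$ have the same range.

The last lemma turns Lemma 5 into a statistical lower bound.

**Lemma 7** (Indistinguishability). Let $M\in\mathbb R^{2\times N}$ be fixed with $\|M\|_F^2\le LN$. Let $U$, $\xi$ and $\zeta$ be independent, where:

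- $U$ is a uniformly random $m\times2$ matrix with orthonormal columns;
- $\xi\in\mathbb R^{2\times N}$ has independent centered Gaussian columns with covariances at most $LI$;
- $\zeta\in\mathbb R^{m\times N}$ is standard Gaussian.

If $N\le c(L)m^{2/3}$, then the law of $U(M+\xi)+\zeta$ is within total variation $1/20$ of a law $\mathbb Q_M$ that does not depend on the covariances of $\xi$.

## 6 Discussion and Future Work

Theorems 1 and 2 settle the dependence on $p$ and $k$ at fixed accuracy. We do not claim that the exponent $1/4$ in Theorem 1 is sharp. Problem (1) is a small convex program, but (3) searches over node sets, so the full estimator runs in polynomial time only for fixed $k$.

Our model is narrower than that of [5] in two respects: the injections are Gaussian, and they have the same covariance in both networks. The hard instances in Theorems 2 and 3 have edge weights of both signs. Remark 1 shows that a $\sqrt p$ barrier persists with nonnegative weights, but we have not proved the same for the $p^{2/3}$ barrier. We also leave open the exact exponent for three or more changes of mixed sign.

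## A Appendix

### A.1 Proof of Lemma 1

Write one batch covariance as $\widehat\Sigma=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/m$, where $m=\lfloor n/3\rfloor$ and $Z$ is an $m\times p$ standard Gaussian matrix. Fix $U$ and $V$ with $r$ columns each. Let $Z_0$ be the restriction of $Z$ to the span of the columns of $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$.

Let $\sigma_l$ be the singular values of $Z_0/\sqrt m$, and put $\phi=(\sum_l(\sigma_l-1)^2)^{1/2}$. This is an $m^{-1/2}$-Lipschitz function of $Z_0$, and
$$\mathbb E\phi^2\le\mathbb E\|Z_0^\top Z_0/m-I\|_F^2\le 2r(2r+1)/m .$$
By Gaussian concentration and the standard norm bound for Gaussian matrices [12], with probability at least $1-Ce^{-t}$,
$$\phi\le C\sqrt{(r^2+t)/m},\qquad\|Z_0\|\le C\sqrt m,\qquad\|Z\|\le C\sqrt{m+p}.$$
Since $\|Z_0^\top Z_0/m-I\|_F\le(1+\max_l\sigma_l)\phi$, we obtain
$$\|U^\top(\widehat\Sigma-\Sigma)V\|_F\le C\|U\|\|V\|\sqrt{(r^2+t)/n},\qquad\|\widehat\Sigma U\|\le C\|U\|\sqrt{1+p/n}. \tag{6}$$

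This proves the case $j=1$. For independent batch covariances $\widehat A_l$ with means $A_l$, put $E_l=\widehat A_l-A_l$. Then
$$\widehat A_1\widehat A_2-A_1A_2=\widehat A_1E_2+E_1A_2,$$
$$\widehat A_1\widehat A_2\widehat A_3-A_1A_2A_3=\widehat A_1E_2\widehat A_3+E_1A_2\widehat A_3+A_1A_2E_3 .$$
Apply (6) to each term, conditionally on the other batches. ∎

### A.2 Proof of Lemma 4

Put $m=p-r$, and let $U$ consist of the first $r$ columns of a Haar element of $SO(m)$. Set $W=U(T-I)^{1/2}$ and $E=(I+WW^\top)^{-1/2}$. In the decomposition $\mathcal P\oplus\mathcal P^\perp$, define
$$B_i=\begin{pmatrix}I&W^\top\\0&I\end{pmatrix}\begin{pmatrix}A_i&0\\0&E\end{pmatrix}\begin{pmatrix}I&0\\W&I\end{pmatrix}=\begin{pmatrix}A_i+W^\top EW&W^\top E\\EW&E\end{pmatrix}. \tag{7}$$
This gives (ii) and the formula for $\Delta$. The balance equation implies $A_iY_{\mathcal P}=X_{\mathcal P}-W^\top X_{\mathcal P^\perp}$. The right side has covariance $T$, which gives the formula for $S_i$.

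The lower blocks of the precision matrix $B_i^2$ are $W(I+T^{-1/2}A_i)$ and $I$. Given $Y_{\mathcal P}$, the component $Y_{\mathcal P^\perp}$ is therefore Gaussian with mean $-W(I+T^{-1/2}A_i)Y_{\mathcal P}$ and covariance $I$.

Condition on the $\mathcal P$-components of all $2n$ observations. These are independent of $U$ and have the same law under $\mathbb P$ and $\mathbb P_0$. The remaining data are $UM+\zeta$ under $\mathbb P$ and $\zeta$ under $\mathbb P_0$, where $\zeta$ is standard Gaussian and $M\in\mathbb R^{r\times2n}$ is determined by the conditioning. For an independent copy $U'$, the conditional $\chi^2$-divergence satisfies
$$1+\chi^2=\mathbb E\exp\operatorname{tr}(MM^\top U^\top U'). \tag{8}$$

An $\ell$-Lipschitz function $f$ on $SO(m)$, $m\ge3$, with respect to the Frobenius norm, satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{C\ell^2/m}$ with $C$ absolute [13, Chapter 5]. The matrix $U^\top U'$ is a corner of a Haar element and has mean zero. Hence the conditional KL divergence is at most
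$$\log(1+\chi^2)\le C\|MM^\top\|_F^2/m .$$
Unconditionally, the columns $M_l$ are independent centered Gaussians with covariance at most $C(L)I$. Thus $\mathbb E\|MM^\top\|_F^2=\sum_{l,l'}\mathbb E(M_l\cdot M_{l'})^2\le C(L)(n^2r+nr^2)$. ∎

### A.3 Proof of Lemma 5

Choose $\Phi\succ0$ such that $\Phi u=v$ and the vectors $u$, $v$, $x=\Phi^2u$, $y=\Phi^3u$ are independent. For example, in coordinates with $u=e_1$ and $v=(1/2,\sqrt3/2,0,0)$, take the tridiagonal matrix with diagonal $(1/2,4,4,4)$ and off-diagonal $(\sqrt3/2,1,1)$. Note that $u\cdot x=1$ and $\|x\|^2=v\cdot y$. Put $w=y-(v\cdot y)v$.

**The pair with two changes.** For small $\theta>0$, let
$$\Delta'=\theta^2(uu^\top-\theta vv^\top),\qquad B_1'=\Phi^{-1}-\Delta'/2,\qquad B_2'=\Phi^{-1}+\Delta'/2 .$$
Put $s_i=(u^\top\Sigma_i'u)^{1/2}$ and $h_i=\Sigma_i'u/s_i$. Since $\Phi^{-1}v=u$, the quadratic form of $(B_2')^2-(B_1')^2=\Phi^{-1}\Delta'+\Delta'\Phi^{-1}$ vanishes on $u^\perp$. The two conditional covariances given $u^\top Y$ therefore coincide:
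$$\Sigma_1'-h_1h_1^\top=\Sigma_2'-h_2h_2^\top. \tag{9}$$

As $\theta\to0$, we have $\Sigma_i'=\Phi^2+\mathcal O(\theta^2)$ and
$$\Sigma_1'-\Sigma_2'=\theta^2\big[x(v-\theta y)^\top+(v-\theta y)x^\top\big]+\mathcal O(\theta^4).$$
The derivative of $\Sigma\mapsto\Sigma u/(u^\top\Sigma u)^{1/2}$ at $\Phi^2$ in direction $E$ is $Eu-\frac12(u^\top Eu)x$. Hence $h_1-h_2=\theta^2(v-\theta y)+\mathcal O(\theta^4)$. Write $h_1-h_2=\lambda q$ with $\lambda>0$ and $\|q\|=1$. Then
$$\lambda=\mathcal O(\theta^2),\qquad q=v-\theta w+\mathcal O(\theta^2),\qquad h_1=x+\mathcal O(\theta^2).$$

**The pair with one change.** We look for a vector $f$ satisfying
$$u\cdot f=s_1\,q\cdot v,\qquad q\cdot f=h_1\cdot v,\qquad h_1\cdot f=q\cdot\Sigma_1'v,\qquad\|f\|^2=v\cdot\Sigma_1'v. \tag{10}$$
The three linear equations have a unique solution $f_0\in\operatorname{span}(u,q,h_1)$. The vector $x$ solves their limit, so $f_0=x+\mathcal O(\theta)$. Moreover,
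$$\|f_0\|^2=2q\cdot\Sigma_1'v-\|h_1\|^2+\|f_0-h_1\|^2=v\cdot\Sigma_1'v-2\theta\|w\|^2+\mathcal O(\theta^2).$$
The deficit is positive because the two changes have opposite signs. Thus (10) is solved by $f=f_0+\omega e$, where $\omega\asymp\sqrt\theta$ is positive and $e$ is the unit normal to $u,q,h_1$ with $e\cdot w>0$.

Let $g=(v-q)/\theta$. The vectors $(u,q,f,g)$ converge to the basis $(u,v,x,w)$. We may therefore define a linear map by
$$\Psi_1u=s_1q,\qquad\Psi_1q=h_1,\qquad\Psi_1v=f,\qquad\Psi_1f=\Sigma_1'v .$$
It is symmetric by (10) and the identities $u\cdot h_1=s_1$ and $\Sigma_1'u=s_1h_1$.

Consider its quadratic form in the basis $(u,q,f,g)$. The leading $3\times3$ block converges to that of $\Phi$ on $(u,v,x)$, which is positive definite. The other off-diagonal entries stay bounded. The last diagonal entry is
$$g\cdot(f-h_1)/\theta=(\omega/\theta)\,g\cdot e+\mathcal O(1)\to+\infty .$$
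So for small $\theta$ both $\Psi_1$ and $\Psi_2:=\Psi_1-\lambda qq^\top$ are positive definite.

By construction $\Psi_1^2=\Sigma_1'$ on $\mathcal P$. Also $\Psi_1^2-\Psi_2^2=h_1h_1^\top-h_2h_2^\top$, so (9) gives $\Psi_2^2=\Sigma_2'$ on $\mathcal P$. Since $\Psi_1^{-1}q=u/s_1$, the Sherman–Morrison formula shows that $\Psi_2^{-1}-\Psi_1^{-1}$ is a positive multiple of $uu^\top$. ∎

### A.4 Proof of Lemma 6

The matrices $[P\ \Sigma_1P\ \Sigma_2P]$ of the two pairs have the same Gram matrix. After conjugating the second pair by an orthogonal map that fixes $\mathcal P$ pointwise, we may assume $\Sigma_iP=\Sigma_i'P$. Agreement at order three then shows that $\Sigma_i$ and $\Sigma_i'$ define the same quadratic form on
$$\mathcal V=\mathcal P+\Sigma_1\mathcal P+\Sigma_2\mathcal P .$$
Exchanging the labels $1$ and $2$ in both pairs if necessary, assume that $\operatorname{tr}(\Psi_1-\Psi_2)+\operatorname{tr}(\Psi_1'-\Psi_2')\le0$. Write $\Psi=\Psi_1$ and $\Phi=\Psi_1'$.

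If $O_*=O_*'$, then (4) gives $\ker D=\ker D'$ and we are done. Suppose instead that $V=O_*^\top O_*'\ne I$. We derive a contradiction.

**Step 1: a linear relation.** By (4), $H_1-H_2O_*=Q_1\Lambda$ and $H_1-H_2O_*'=Q_1'\Lambda'$. Here $\Lambda$ and $\Lambda'$ are symmetric, $\Lambda$ is singular, and $\operatorname{tr}(\Lambda+\Lambda')\le0$. Eliminating $H_2$ gives
$$H_1(I-V)=Q_1'\Lambda'-Q_1\Lambda V .$$
Since $V$ is a nontrivial plane rotation, $(I-V)^{-1}=\frac12I+J$ with $J$ antisymmetric. Hence
$$H_1=Q_1\Lambda(\tfrac12I-J)+Q_1'\Lambda'(\tfrac12I+J).$$
In other words, there are linear maps $\alpha,\beta$ of $\mathcal P$ such that
$$\Psi^2z=\Phi^2z=\Psi\alpha z+\Phi\beta z\quad(z\in\mathcal P),\qquad\det\alpha=0,\qquad\operatorname{tr}(\alpha+\beta)\le0. \tag{11}$$

It follows that *$\mathcal P$ is not $\Psi$-invariant*. Otherwise $\Phi=\Psi$ on $\mathcal P$, and $\alpha+\beta=\Psi|_{\mathcal P}$ would have positive trace.

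Choose $0\ne x\in\ker\alpha$. By (11), $y:=\Phi x=\beta x$ lies in $\mathcal P$.

**Step 2: $x$ and $y$ are independent.** Suppose $y=\lambda_0x$. Then $\lambda_0>0$ and also $\Psi x=\lambda_0x$. Let $z\in\mathcal P$ be a unit vector orthogonal to $x$, and put $a=z\cdot\alpha z$ and $b=z\cdot\beta z$. The trace condition gives $a+b<0$. Projecting (11) onto $x^\perp$ gives $\Psi^2z=\Phi^2z=a\Psi z+b\Phi z$. Take the inner product with $\Psi z+\Phi z$ and use $\|\Psi z\|=\|\Phi z\|$:
$$0<z^\top(\Psi^3+\Phi^3)z=\tfrac12(a+b)\|\Psi z+\Phi z\|^2\le0 .$$
This is impossible.

**Step 3: counting roots for $\Phi$.** Now write $z=\alpha y=a_0x+a_1y$ and $\beta y=b_0x+b_1y$, so that $a_1+b_1\le0$. Applying (11) to $y$ gives
$$\Psi z=\Psi^2y-b_1\Psi^2x-b_0y=\Phi(\Phi^2-b_1\Phi-b_0I)x. \tag{12}$$
In particular $\Psi z\in\mathcal V$. Define
$$F(\lambda)=\lambda^2-(a_1+b_1)\lambda-(a_0+b_0),\qquad G(\lambda)=\lambda^2+(a_1-b_1)\lambda+(a_0-b_0).$$
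Roots are counted with multiplicity. The roots of $F$ have nonpositive sum, so at most one is positive.

For a monic real polynomial $\Pi$, let $\Pi^\circ(\lambda)=\prod_l(\lambda^2-\lambda_l^2)$, where the product runs over its positive roots. Then $\Pi^\circ\Pi>0$ at every positive $\lambda$ that is not a root of $\Pi$.

We have $\|\Psi z\|=\|\Phi z\|$. Since $\Psi z\in\mathcal V$, we also have $\|\Phi\Psi z\|=\|\Psi^2z\|=\|\Phi^2z\|$. By (12) and $z=(a_0I+a_1\Phi)x$, these equalities read
$$x^\top\Phi^{2j+2}F(\Phi)G(\Phi)x=0,\qquad j=0,1 .$$
If $G$ had no positive root, then $(FG)^\circ$ would be a combination of $1$ and $\lambda^2$. The same combination of the two equations would force $x$ into a single eigenspace of $\Phi$, contrary to Step 2. So $G$ has a positive root, and
$$\Pi(\lambda):=F(\lambda)G(-\lambda)$$
has at most two positive roots.

**Step 4: counting roots for $\Psi$.** Let $x_\lambda$ and $y_\lambda$ be the projections of $x$ and $y$ onto the $\lambda$-eigenspace of $\Psi$. Put $\mathcal A=\lambda^2-a_1\lambda-b_0$ and $\mathcal B=a_0+b_1\lambda$, so that $\Pi=\mathcal A^2-\mathcal B^2$. The first equality in (12) gives $\mathcal Ay_\lambda=\lambda\mathcal Bx_\lambda$. Therefore
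$$(\mathcal A^2+\mathcal B^2)\big(\lambda^2\|x_\lambda\|^2-\|y_\lambda\|^2\big)=\Pi(\lambda)\big(\lambda^2\|x_\lambda\|^2+\|y_\lambda\|^2\big). \tag{13}$$

The identities $x^\top\Phi^{2j+2}x=y^\top\Phi^{2j}y$ for $j=0,1,2$ involve only local moments of order at most three. They therefore hold for $\Psi$ as well, and so
$$\sum_\lambda\Pi^\circ(\lambda)\big(\lambda^2\|x_\lambda\|^2-\|y_\lambda\|^2\big)=0 .$$
By (13), $x_\lambda=y_\lambda=0$ unless $\lambda$ is a root of $\Pi$.

If $\Pi$ has at most one distinct positive root, then $\mathcal P$ lies in one eigenspace of $\Psi$. If it has two, both are simple, so $(\mathcal A,\mathcal B)\ne(0,0)$ at each. Then $x_\lambda$ and $y_\lambda$ are dependent at each root, and $\mathcal P$ lies in an invariant subspace of dimension at most two. In both cases $\mathcal P$ is $\Psi$-invariant, contrary to Step 1. ∎

### A.5 Proof of Lemma 7

Constants here depend only on $L$. Let $\widetilde U$ have independent $\mathcal N(0,1/m)$ entries, and realize $U=\widetilde U(\widetilde U^\top\widetilde U)^{-1/2}$. Then
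$$\mathbb E\|U-\widetilde U\|_F^2\le\mathbb E\|\widetilde U^\top\widetilde U-I\|_F^2=6/m .$$
Replacing $U$ by $\widetilde U$ changes the law by at most $\mathbb E\|(U-\widetilde U)(M+\xi)\|_F\le C\sqrt{N/m}$ in total variation. Conditioning on the event $\mathcal E=\{\|\xi\|_F^2\le200LN\}$ changes it by at most a further $1/100$.

Put $V=I+M^\top M/m$, and let $\mathbb Q_M$ have independent $\mathcal N(0,V)$ rows. Given $\xi$, the rows of $\widetilde U(M+\xi)+\zeta$ are independent $\mathcal N(0,V+A_\xi/m)$, where
$$A_\xi=\xi^\top Z+Z^\top\xi,\qquad Z=M+\xi/2 .$$
On $\mathcal E$, the matrix $E_\xi=V^{-1/2}A_\xi V^{-1/2}/m$ has rank at most four and norm at most $CN/m\le1/2$. Let $\xi$ and $\xi'$ be independent, each conditioned on $\mathcal E$. A Gaussian integral gives the $\chi^2$-divergence of the modified law from $\mathbb Q_M$:
$$1+\chi^2=\mathbb E\det(I-E_\xi E_{\xi'})^{-m/2}\le e^{CN^4/m^3}\,\mathbb E\exp\big(\tfrac m2\operatorname{tr}E_\xi E_{\xi'}\big).$$
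The exponent satisfies
$$\tfrac m2\operatorname{tr}E_\xi E_{\xi'}=\tfrac1m\operatorname{tr}\big(\xi V^{-1}A_{\xi'}V^{-1}Z^\top\big)\le\frac{C\sqrt N}{m}\|\xi V^{-1}A_{\xi'}\|_F=:\tau .$$

Fix $\xi'$ in $\mathcal E$ and remove the conditioning on $\xi$. Then $\tau$ is the norm of a centered Gaussian vector with $\mathbb E\tau^2\le\sigma^2:=CN^3/m^2$, so $\mathbb Ee^\tau\le e^{\sigma+\sigma^2/2}$. Restoring the conditioning multiplies $\mathbb E(e^\tau-1)$ by at most $100/99$.

If $N\le cm^{2/3}$, then $N/m$, $N^4/m^3$ and $\sigma$ all tend to zero with $c$. For small $c$ the total variation is therefore below $1/20$. ∎

### A.6 Proofs of the Theorems

#### A.6.1 Theorem 1

Fix a set $K^*$ of size $k$ that contains the nonzero rows of $\Delta$. There are at most $(ep/k)^k$ sets $K^*\cup K'$, each of size $r\in[k,2k]$.

Apply Lemma 1 to each of them with $t=C_1k\log(ep/k)$. This is allowed because $k\log(ep/k)\le2\sqrt{pk}$. For $C_1$ large enough, the union bound gives failure probability at most $1/p$. Projection onto a convex set containing the truth does not increase the error. So Lemma 3 applies to all these sets with
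$$\eta^2=C(k+\log p)(n+p)/n^2,$$
and $\eta\le1$ by the assumption on $n$.

Consequently $\|\widehat\Delta_{K^*\cup K'}-\Delta\|_F\le\varepsilon:=C\sqrt k\,\eta^{1/4}$ for all $K'$. The criterion in (3) is then at most $2\varepsilon$ at $K^*$, and hence also at $\widehat K$. Comparing $\widehat\Delta_{\widehat K}$ with $\widehat\Delta_{\widehat K\cup K^*}$ gives $\|\widehat\Delta-\Delta\|_F\le3\varepsilon$. ∎

#### A.6.2 Theorem 2

We use Fano's inequality in the following form. If $J\ge16$ laws each have KL divergence at most $\frac14\log J$ from a common $\mathbb P_0$, then every test among them has average error at least $1/2$.

It thus suffices to construct such laws from Lemma 4, with changes at squared Frobenius distance $\Omega(k)$ from one another. Below, $\rho>0$ is fixed and small enough that Lemma 4(ii) gives Assumption 1.

**Case $k\ge\log p$.** Let $r=\min(k,\lfloor p/2\rfloor)$, and let $\mathcal P$ be spanned by the first $r$ coordinates. At least half of the symmetric $r\times r$ sign matrices $\Xi$ satisfy $\|\Xi\|\le C_0\sqrt r$, with $C_0$ absolute [12]. By Hoeffding's inequality, a Hamming ball whose radius is a quarter of the number of free entries contains a fraction $e^{-\Omega(r^2)}$ of all such matrices. Greedy selection therefore gives $J=e^{\Omega(r^2)}$ matrices
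$$Z=\tfrac12\big(I+\Xi/(C_0\sqrt r)\big),\qquad 0\preceq Z\preceq I,$$
at squared Frobenius distance $\Omega(r)$ from one another.

For each $Z$, take $A_1=I+\rho Z$, $A_2=(1+\rho)A_1$ and $T=A_1^2$. Then $S_1=I$ and $S_2=(1+\rho)^{-2}I$, so $\mathbb P_0$ is common to all of them. The changes $\rho(I+\rho Z)$ are semidefinite and suitably separated. Since $n\le c\sqrt{2pk}$, the divergences are at most $Ccr^2$. This is below $\frac14\log J$ for small $c$.

**Case $k<\log p$.** Let $T_0=I_2+\rho\mathbf 1\mathbf 1^\top$ and
$$A(t)=T_0^{1/2}\big(T_0^{-1/2}\operatorname{diag}(t,1)\,T_0^{-1/2}\big)^{1/2}T_0^{1/2},$$
so that $A(t)T_0^{-1}A(t)=\operatorname{diag}(t,1)$. The square root is operator monotone, so $D_0=A(1+\rho)-A(1)\succeq0$. Since $A(1)=T_0^{1/2}$,
$$\rho\,e_1e_1^\top=D_0T_0^{-1/2}+T_0^{-1/2}D_0+D_0T_0^{-1}D_0 .$$
If $(D_0)_{22}=0$, then $D_0$ is a multiple of $e_1e_1^\top$. Because $(T_0^{-1/2})_{12}\ne0$, the off-diagonal entry of this identity would force $D_0=0$, which is impossible. Hence $(D_0)_{22}>0$.

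Let $\ell=\lfloor k/2\rfloor$. From the nodes after the first $\ell$, form $\ell$ disjoint groups of size $q=\lfloor(p-\ell)/\ell\rfloor$. Pair each node $l\le\ell$ with one node of group $l$. Apply Lemma 4 on these $2\ell$ nodes, with one block $(T_0,A(1),A(1+\rho))$ per pair.

Under $\mathbb P_0$ the chosen partners are independent standard Gaussians, so $\mathbb P_0$ does not depend on the choice. Greedy selection gives $J\ge(q/4)^{\ell/2}$ choices, any two of which differ in at least $\ell/2$ groups. Thus $\log J=\Omega(k\log p)$, and the changes are at squared distance at least $\ell(D_0)_{22}^2$. Since $n\le c\sqrt{2p\log p}$, the divergences are at most $Cck\log p$, which suffices for small $c$. ∎

#### A.6.3 Theorem 3

Let $\mathcal P=\operatorname{span}(u,v)$. The constants $\kappa_0$ and $\delta_0$ are chosen to accommodate the fixed examples below.

**Part (a), upper bound.** Apply Lemmas 1 and 3 on $\mathcal P$ with $t$ a large constant. From $\mathcal O(\sqrt p)$ samples they give estimates of $a$ and $b$ within $\delta/3$, with probability at least $3/4$.

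**Part (a), lower bound.** Since $u\cdot v>0$, there is $A\succ0$ on $\mathcal P$ with $Av=u$. For small $\theta>0$, put
$$D=\theta\big(uu^\top+\det(A)\,vv^\top\big),\qquad A_1=A-D/2,\qquad A_2=A+D/2,\qquad T=I .$$
By Cayley–Hamilton, $Au+\det(A)v=\operatorname{tr}(A)u$. Hence $A_2^2=A_1^2+2\theta\operatorname{tr}(A)uu^\top$.

For the second model, choose $\rho$ so large that $T'=\rho^2A_1^2\succeq I$. Put $A_1'=\rho A_1^2$ and $A_2'=\rho(A_1^2+\gamma uu^\top)$, where $\gamma>0$ solves
$$2\gamma+\gamma^2u^\top A_1^{-2}u=2\theta\operatorname{tr}A .$$
By Lemma 4(i), the two models have the same $S_1$ and $S_2$. Both edges are strengthened in the first, and only one in the second. For $n\le c\sqrt p$, Lemma 4(iii) and Pinsker's inequality put their laws within total variation $1/4$. No test then succeeds with probability $3/4$ under both.

**Part (b), upper bound.** We first reduce to a fixed dimension. The range of $\Psi_1-\Psi_2$ lies in $\Psi_1\mathcal P$. Every product of at most three factors from $\{\Psi_1,\Psi_2\}$ therefore maps $\mathcal P$ into $\sum_{j=0}^3\Psi_1^j\mathcal P$, which has dimension at most eight.

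Compress $\Psi_1$ and $\Psi_2$ to an eight-dimensional subspace containing this space. The compression preserves Assumption 1 and the local moments up to order three. It also preserves the identity $\Psi_1-\Psi_2=\Psi_2\Delta\Psi_1$, and hence $\Delta$.

For each of the four possible sets of changed edges, the local moments thus lie in the compact set attained by admissible pairs on $\mathbb R^8$. Of any two distinct possibilities, one has $\operatorname{rank}\Delta\le1$. Lemma 6 shows that the four compact sets are disjoint. They are therefore separated by a positive distance that depends only on $\kappa$ and $\delta$.

By Lemma 1, the estimated moments have error $\mathcal O((1+p/n)/\sqrt n)$ with probability at least $3/4$. Choosing the nearest set succeeds once $n\ge C(\kappa,\delta)p^{2/3}$.

**Part (b), lower bound.** Take the two pairs of Lemma 5 and append the block $\kappa I_{p-4}$ to every network. Conjugate both networks of each pair by the same uniformly random orthogonal map of $\mathcal P^\perp$.

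Because $\Sigma_iP=\Sigma_i'P$, the two four-dimensional models give the same law to $P^\top Y_i$. They also give the same regression of the other two coordinates on $P^\top Y_i$. The residual covariances lie between $\kappa^{-2}I$ and $\kappa^2I$.

Condition on the $\mathcal P$-components of all the observations, and multiply the remaining data by $\kappa$. In both models the result has the form in Lemma 7, with $m=p-2$, $N=2n$ and the same $M$. By Markov's inequality, $\|M\|_F^2\le CN$ with probability at least $0.99$. For $n\le cp^{2/3}$, the two laws of the data are therefore within total variation $0.01+2/20<1/2$. No test succeeds with probability $3/4$ under both. ∎

**Remark 1** (Nonnegative weights and irrepresentability). A $\sqrt p$ lower bound already holds for one changed diagonal entry in a network with nonnegative edge weights.

In (7), take $r=1$, $A_i=i\sqrt T$ and $U=-\mathbf 1_\Omega/\sqrt m$, where $\Omega$ is a uniformly random set of $m=\lceil\sqrt p\rceil$ other nodes. The choices $T=1$ and $T=5/4$ give the same $S_i$, but $\Delta_{11}=1$ and $\Delta_{11}=\sqrt5/2$ respectively. Sampling without replacement is dominated in convex order by sampling with replacement, so (8) gives
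$$1+\chi^2=\mathbb E\,e^{\|M\|^2|\Omega\cap\Omega'|/m}\le\exp\Big(\tfrac{m^2}{p-1}\big(e^{\|M\|^2/m}-1\big)\Big).$$
Since $\mathbb E\|M\|^2\le Cn$, the total variation between the two models tends to zero when $n=o(\sqrt p)$.

All off-diagonal entries of these $B_i$ are nonpositive. Undoing the normalization of Section 2 with $\Sigma_X=\operatorname{diag}(m,1,\dots,1)$ makes the row sums positive, so the networks become grounded Laplacians. Finally, $\Psi_1e_1$ and $\Psi_2e_1$ are both proportional to $(1,-W)$, and the entries of $W$ have magnitude at most $1/2$. The normalized pairs therefore satisfy the irrepresentability condition of [5] with $\alpha=1/2$ and $d=1$.
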